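# Blowfish Sensitivity: Bounding Constrained Histograms using Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Published counts force the tuples of a database to change together, which raises the noise needed to release its histogram. For sparse count constraints, He, Machanavajjhala and Ding bound the Blowfish sensitivity by twice the length of the longest cycle or source-to-sink path in a *policy graph*, and give a condition for equality. We derive both statements from one short lemma: once the source and sink are merged, neighboring databases correspond exactly to simple cycles. The proof covers every secret graph and every sparse set of constraints, under two conventions on which the original proof also relies. We show that the theorem as printed is false without these conventions, and give bounds that hold in their absence.

## 1. Introduction

Differential privacy calibrates noise to the effect of changing one tuple [3]. When some counts are already public, changing one tuple may contradict them, and the databases to be compared must differ in several tuples [8]. Blowfish privacy [6] describes this situation by a *policy*, which lists the secret pairs of values and the public constraints.

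The main result of [6] on constraints is its Theorem 8.2. For sparse count constraints, it bounds the sensitivity of the histogram by $2\max\{\alpha,\xi\}$, where $\alpha$ and $\xi$ are a cycle length and a path length in the policy graph. It asserts equality if some neighbors that differ in the most secrets have no cancellation in their histograms. The proof sketch treats the two directions separately and distinguishes cycles, paths and changes that affect no count. It also uses two conventions that are missing from the statement:

- **(C1)** Databases are compared only through changes along secret pairs.
- **(C2)** For the equality, the database size and the published answers may be chosen freely.

Our results are as follows.

- We prove both parts of the theorem under these conventions from a single lemma, using no outside result.
- We show that the printed statement cannot be proved without them. Without (C1), the sensitivity on $n$ tuples can be $2n$ while the claimed bound is $4$. Without (C2), the equality fails.
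- We show that our theorem applies to the original neighbor relation whenever its neighbors differ only in secrets, as they do for full-domain secrets. For disjoint count queries, we give a tight bound that holds for every secret graph.

**Organization:** Section 2 fixes notation and the two conventions. Section 3 contains the whole proof and compares it with earlier work. Section 4, which the proof does not depend on, examines what happens without the conventions. Section 5 concludes.

## 2. Notation

A database $D\in\mathcal I_n=\mathcal T^n$ gives each individual $i$ a value $D[i]$ in a finite domain $\mathcal T$. The complete histogram $h(D)$ records how often each value occurs. A *count query* returns the number of tuples satisfying a predicate. Given a finite set $Q$ of count queries with published answers, $\mathcal I_Q\subseteq\mathcal I_n$ is the set of databases that produce those answers.

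A *secret graph* $G=(\mathcal T,E)$ has a symmetric set $E$ of ordered pairs of distinct values, called *secret pairs*. A *policy* is a triple $P=(\mathcal T,G,\mathcal I_Q)$.

A *change* $(i,x,y)$ replaces the value $x$ of individual $i$ by $y\ne x$. It is *secret* if $(x,y)\in E$. Let $\Delta(D_1,D_2)$ be the set of changes that turn $D_1$ into $D_2$, and let $T(D_1,D_2)$ be the subset of secret ones.

**Definition 2.1 (Neighbors [4, 6]).** We write $(D_1,D_2)\in N(P)$ if $D_1,D_2\in\mathcal I_Q$, $T(D_1,D_2)\ne\emptyset$, and no $D_3\in\mathcal I_Q$ with $T(D_1,D_3)\neq\emptyset$ satisfies either of the following:

- (a) $T(D_1,D_3)\subsetneq T(D_1,D_2)$;
- (b) $T(D_1,D_3)=T(D_1,D_2)$ and $\Delta(D_1,D_3)\subsetneq\Delta(D_1,D_2)$.

The requirement $T(D_1,D_3)\ne\emptyset$ is implicit in [6] and explicit in Edwards et al. [4]. Without it, $D_3=D_1$ would disqualify every pair.

Convention (C1) restricts $D_2$ and $D_3$ to databases reached from $D_1$ by secret changes. Then $T=\Delta$, so (b) cannot occur, and the definition becomes the following.

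**Definition 2.2 (Edge Neighbors).** We write $(D_1,D_2)\in N_E(P)$ if $D_1\ne D_2$ are in $\mathcal I_Q$, every change in $\Delta(D_1,D_2)$ is secret, and no nonempty proper subset of these changes, applied to $D_1$, preserves all the answers.

The sensitivities $S(h,P)$ and $S_E(h,P)$ are the maxima of $\|h(D_1)-h(D_2)\|_1$ over $N(P)$ and $N_E(P)$ respectively, and are $0$ if there are no such pairs. Under convention (C2), pairs are collected over all $n$ and all answers to $Q$.

The proof in [6, Appendix A] uses (C1) when it asserts $\|h(D_1)-h(D_2)\|_1\le 2|T(D_1,D_2)|$, and again when it asserts that the secret changes alone conserve the counts. It uses (C2) when it builds extremal databases by inserting tuples.

## 3. Sensitivity for Sparse Constraints

### 3.1 Policy Graphs

A pair $(x,y)$ *lifts* a count query if $y$ satisfies its predicate and $x$ does not. It *lowers* the query in the opposite case.

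**Definition 3.1 (Sparse Constraints [6]).** $Q$ is *sparse* with respect to $G$ if no secret pair lifts two queries of $Q$ or lowers two queries of $Q$.

**Definition 3.2 (Policy Graph [6]).** For sparse $Q$, the directed graph $\mathcal G_P$ has vertices $Q\cup\{v^+,v^-\}$ and contains the edge $(v^+,v^-)$. In addition, each secret pair contributes an edge from the query it lowers ($v^+$ if there is none) to the query it lifts ($v^-$ if there is none).

Let $\alpha(\mathcal G_P)$ be the length of a longest simple cycle, or $0$ if there is no cycle. Let $\xi(\mathcal G_P)$ be the length of a longest simple path from $v^+$ to $v^-$. Put
$$L=\max\{\alpha(\mathcal G_P),\xi(\mathcal G_P)\}.$$

Now merge $v^+$ and $v^-$ into one vertex $\bot$, and call the result $\mathcal G_P^\circ$. The edge $(v^+,v^-)$ becomes its only loop, which counts as a cycle of length one. No edge enters $v^+$ or leaves $v^-$. So the simple cycles avoiding $\bot$ are those of $\mathcal G_P$, and the simple cycles through $\bot$ are the simple $v^+$–$v^-$ paths. Thus **$L$ is the length of a longest simple cycle of $\mathcal G_P^\circ$.**

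The *edge of* a secret change $(i,x,y)$ is the edge that $(x,y)$ contributes to $\mathcal G_P^\circ$.

**Example 3.1.** Let $G$ be complete on $\{1,2,3,4\}$, and let the single query $q$ count the values in $\{1,2\}$. Then $\mathcal G_P^\circ$ consists of the loop and the cycle $\bot\to q\to\bot$, so $L=2$. Passing from the database $(1,3)$ to $(2,3)$ traverses the loop. Passing from $(1,3)$ to $(4,2)$ traverses the cycle of length two.

### 3.2 Neighbors are Cycles

**Lemma 3.1.** *Let $Q$ be sparse with respect to $G$, and let $D_2$ be obtained from $D_1\in\mathcal I_Q$ by secret changes. Then $(D_1,D_2)\in N_E(P)$ if and only if the edges of these changes, one per change, form a simple cycle of $\mathcal G_P^\circ$.*

*Proof.* Call a set of changes *balanced* if every vertex is the head of as many of their edges as it is the tail. Applying a set of changes alters the answer to $q$ by the number of heads at $q$ minus the number of tails at $q$. Heads and tails are equal in total number, so balance at every query forces balance at $\bot$. Hence a set preserves the answers exactly when it is balanced. Definition 2.2 therefore says that $\Delta(D_1,D_2)$ is a minimal nonempty balanced set.

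In a nonempty balanced set every head is also a tail, so we can follow its edges until a vertex repeats. The set thus contains a simple cycle. A simple cycle is itself balanced, and no proper subset of it contains a cycle. So the minimal nonempty balanced sets are exactly the simple cycles. ∎

**Theorem 3.2 (Theorem 8.2 of [6], with its conventions stated).** *Let $Q$ be sparse with respect to $G$. For every $n$ and all answers,*
$$S_E(h,P)\le 2\max\{\alpha(\mathcal G_P),\xi(\mathcal G_P)\}.$$
*Under (C2), equality holds if some pair of edge neighbors with the largest $|T(D_1,D_2)|$ satisfies $\|h(D_1)-h(D_2)\|_1=2|T(D_1,D_2)|$.*

*Proof.* By Lemma 3.1, edge neighbors differ by at most $L$ changes. Each change moves $h$ by $2$, which gives the bound.

For the equality, the hypothesis gives $S_E(h,P)=2\max|T|$, so it suffices to find edge neighbors with $|T|=L$. If $L=1$, the pair in the hypothesis will do. Otherwise a longest cycle does not use the loop, so its edges come from secret pairs $(x_1,y_1),\dots,(x_L,y_L)$. Take $D_1=(x_1,\dots,x_L)$ and $D_2=(y_1,\dots,y_L)$, and publish the answers of $D_1$. These are edge neighbors by Lemma 3.1. ∎

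Since $\mathcal G_P^\circ$ has $|Q|+1$ vertices, we also obtain a bound that ignores its edges.

**Corollary 3.3.** *If $Q$ is sparse with respect to $G$, then $S_E(h,P)\le 2(|Q|+1)$.*

Corollary 8.3 of [6] states $2\max\{|Q|,1\}$ instead. That is too small even for a complete secret graph: the neighbors $(1,3)$ and $(4,2)$ of Example 3.1 have histograms at distance $4$.

### 3.3 Relation to other work

**The original proof [6]:** The policy graph, and the idea of extracting a cycle or path from changes that conserve the counts, are due to He, Machanavajjhala and Ding. Their upper bound first removes changes that affect no query. It then forms a multigraph that is Eulerian except at two vertices, and extracts a cycle or a path to contradict minimality. Their lower bound is a second argument, again for cycles and for paths, with the neighbor property left to the reader.

Merging the two special vertices turns all three kinds of neighbor into cycles and removes the exceptional vertices. Because Lemma 3.1 is an equivalence, the lower bound needs no separate verification.

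**Flows and tables:** That a balanced directed graph contains a cycle is classical, as is the device of closing a flow into a circulation [5]. Cycles also appear as moves between contingency tables with fixed margins [2]. We claim no novelty for these ideas.

**Later work on neighbors:** Edwards et al. [4] make the Blowfish neighbor relation precise and use it to bound information leakage. Hu et al. [7] compute policy-specific sensitivities without constraints. Cho and Awan [1] study a different adjacency relation for published counts. We know of no other proof of Theorem 8.2 of [6], and no earlier record of the failures below.

## 4. Sensitivity without the Conventions

### 4.1 Counterexamples

The first example borrows the chain of constraints from [6, Section 3.2].

**Example 4.1 (The bound needs (C1)).** Let $n\ge3$ and $\mathcal T=\{1,\dots,2n\}$, with secret pairs $(1,2)$ and $(2,1)$ only. For $1\le j<2n$, let $q_j$ count the values in $\{j,j+1\}$, with answer $1$. The secret pairs affect only $q_2$. So $Q$ is sparse, $\alpha=0$ and $\xi=2$, and the claimed bound is $4$.

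Every database in $\mathcal I_Q$ is an ordering of either all the odd values or all the even values. Take
$$D_1=(1,3,\dots,2n-1),\qquad D_2=(2,4,\dots,2n).$$
Only the first change is secret, so (a) of Definition 2.1 cannot occur. Any $D_3\in\mathcal I_Q$ with the same secret change has only even values. It thus differs from $D_1$ in all $n$ tuples, so (b) cannot occur either. Hence $(D_1,D_2)\in N(P)$ and $S(h,P)=2n>4$.

This failure does not depend on how minimality is phrased. Any two databases in this $\mathcal I_Q$ that differ in a secret have histograms at distance $2n$. The policy has no edge neighbors at all, so noise calibrated to $S_E$ need not give Blowfish privacy in the sense of Definition 2.1.

**Example 4.2 (The equality needs (C2)).** In Example 3.1, fix any $n\ge1$ and publish the answer $0$. Then $\mathcal I_Q=\{3,4\}^n$, and neighbors differ in one tuple. The hypothesis of the equality holds, but $S(h,P)=S_E(h,P)=2$ while $2L=4$.

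Lemma 3.1 shows exactly what replaces (C2) when $n$ and the answers are fixed. Under the same hypothesis, $S_E(h,P)=2L$ if and only if some database in $\mathcal I_Q$ admits secret changes to $L$ distinct tuples whose edges form a simple cycle.

### 4.2 General Neighbors

In two situations, Theorem 3.2 controls $N(P)$ itself.

**Theorem 4.1.** *Let $P=(\mathcal T,G,\mathcal I_Q)$.*

1. *If every pair in $N(P)$ differs only by secret changes, then $N(P)=N_E(P)$, so Theorem 3.2 applies to $S(h,P)$. This always holds when $G$ is complete.*
2. *Suppose $Q$ is sparse with respect to the complete graph $K$, as it is when its predicates are pairwise disjoint. Let $P_K=(\mathcal T,K,\mathcal I_Q)$. Then for every $G$,*
$$S(h,P)\le 2\max\{\alpha(\mathcal G_{P_K}),\xi(\mathcal G_{P_K})\}\le 2(|Q|+1).$$

*Proof.* See Appendix A. ∎

### 4.3 Applications

**Marginals and full-domain secrets.** The following is a version of [6, Theorem 8.4] for fixed answers.

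**Theorem 4.2.** *Let $G$ be complete, and let the predicates of $Q$ partition $\mathcal T$ into cells of at least two values each. If $\mathcal I_Q\neq\emptyset$ and exactly $k\ge1$ answers are positive, then $S(h,P)=2k$.*

*Proof.* Here $Q$ is sparse and $N(P)=N_E(P)$, and the only edge at $\bot$ is the loop. Any other cycle formed by changes lowers each query it visits, so it visits only nonempty cells. By Lemma 3.1, neighbors differ by at most $k$ changes.

To attain the bound, pick one tuple from each nonempty cell of a database in $\mathcal I_Q$. Move each to the next nonempty cell in cyclic order, onto a value different from that of the tuple picked there. These changes form a simple cycle and involve $2k$ distinct values. ∎

**Ranges and distance-threshold secrets.** The bound $2(|Q|+1)$ can be attained even when $G$ is a path.

**Example 4.3.** Let $p\ge2$ and $\mathcal T=\{1,\dots,3p\}$, with consecutive values forming the secret pairs. For $1\le j\le p$, let $q_j$ count $\{3j-1,3j\}$, with answer $1$. Take
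$$D_1=(1,3,6,\dots,3p),\qquad D_2=(2,5,\dots,3p-1,4).$$
Only the first change is secret, which excludes (a). In $\mathcal G^\circ_{P_K}$ the changes form the cycle $\bot\to q_1\to\dots\to q_p\to\bot$, so Lemma 3.1 excludes (b). The two databases share no value, and hence $S(h,P)=2(p+1)$. Theorem 8.6 of [6] gives $4$ for this policy, so it too fails without (C1).

## 5. Conclusions

Under sparse count constraints, a minimal set of secret changes that preserves the published answers is a simple cycle of the merged policy graph. This one fact yields both the sensitivity bound of [6] and its equality case. When neighbors may also differ by non-secret changes, that bound can fail by an arbitrarily large factor, and the noise must account for those changes as well.

## References

[1] Y. H. Cho and J. Awan. Formal privacy guarantees with invariant statistics. arXiv:2410.17468.

[2] P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, 26(1), 1998.

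[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[4] T. Edwards, B. I. P. Rubinstein, Z. Zhang, and S. Zhou. A graph symmetrisation bound on channel information leakage under Blowfish privacy. arXiv:2007.05975.

[5] L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[6] X. He, A. Machanavajjhala, and B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. In *SIGMOD*, 2014. arXiv:1312.3913.

[7] Y. Hu, G. Ramesh Babu, and M. Milani. Soft voting for policy-aware private data synthesis. arXiv:2610.11285.

[8] D. Kifer and A. Machanavajjhala. No free lunch in data privacy. In *SIGMOD*, 2011.

## Appendix A. Proof of Theorem 4.1

**Part 1.** Fix $D_1\in\mathcal I_Q$. Let $X$ be the set of $D\in\mathcal I_Q$ with $T(D_1,D)\ne\emptyset$, and let $X_E\subseteq X$ consist of those reached from $D_1$ by secret changes only. Write $D_3\prec D_2$ when (a) or (b) of Definition 2.1 holds. This is a strict partial order on the finite set $X$. The neighbors of $D_1$ are the minimal elements of $X$, and its edge neighbors are the minimal elements of $X_E$.

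By hypothesis, every minimal element of $X$ lies in $X_E$, and is therefore minimal there. Conversely, an element of $X_E$ that is not minimal in $X$ lies above a minimal element of $X$. That element belongs to $X_E$, so the first is not minimal in $X_E$ either. The two sets of minimal elements coincide.

**Part 2.** Let $(D_1,D_2)\in N(P)$, and suppose that a nonempty proper subset of $\Delta(D_1,D_2)$ preserves the answers. Counts are additive and the whole set preserves the answers, so the complementary subset preserves them too. One of the two subsets contains a secret change. Applying it to $D_1$ gives $D_3\in\mathcal I_Q$ with
$$\emptyset\ne T(D_1,D_3)\subseteq T(D_1,D_2),\qquad \Delta(D_1,D_3)\subsetneq\Delta(D_1,D_2).$$
Then (a) or (b) holds, a contradiction.

Every change is secret for $K$, so we have shown $N(P)\subseteq N_E(P_K)$. Theorem 3.2, applied to $P_K$, gives the first inequality. The second holds because $\mathcal G^\circ_{P_K}$ has $|Q|+1$ vertices. ∎
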